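# Linear Contractions Determine the Admissible Parameters of the Halpern and Nonconvex Combination Algorithms in Uniformly Convex and Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=a_nx_n+b_nTx_n+c_nu$ with convex weights and $\sum c_n=\infty$. Let $E$ be a uniformly convex and uniformly smooth Banach space. We prove that the iteration converges strongly to a fixed point for every nonexpansive mapping that has one, in all spaces finitely representable in $E$, if and only if it does so for the linear contractions on these spaces. No regularity of the weights is assumed. As an application, suppose that $b_n\to1$ and that $c_n$ is dominated by local averages of $1-b_n$. Then an explicit condition on exponential sums is sufficient for convergence in every such $E$, and it is necessary when $E$ contains a Euclidean plane. Examples show that oscillating parameters are covered and that the geometric hypotheses cannot both be omitted.

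## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $T\colon C\to C$ be a nonexpansive mapping with a fixed point. In 1967, Halpern [1] introduced, in Hilbert space, the iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n .\tag{1}$$

He showed that $\alpha_n\to0$ and $\sum\alpha_n=\infty$ are necessary for strong convergence for all $T$, and he gave stronger sufficient conditions.

Lions [2] and Wittmann [3] enlarged the class of admissible parameters. Reich [4], Shioji and Takahashi [5], and Xu [6] obtained results in uniformly smooth spaces. The standard extra hypotheses are

$$\sum|\alpha_{n+1}-\alpha_n|<\infty\qquad\text{or}\qquad \alpha_{n+1}/\alpha_n\to1;\tag{2}$$

see also [7]. Chidume and Chidume [8] and Suzuki [9] proved that no extra hypothesis is needed when $T$ is averaged.

In 2015, Hussain et al. [10] proposed the nonconvex combination algorithm

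$$x_{n+1}=\alpha_n(1-\mu_n)x_n+(1-\alpha_n)Tx_n\tag{3}$$

and proved its strong convergence in Hilbert space for slowly varying parameters. Li [11] used versions of (1) and (3) for the split common fixed point problem in a 2-uniformly convex and 2-uniformly smooth space. These versions need no slow variation. However, they contain an inner averaging step, form their combinations in the dual space, and concern quasi-$\phi$-nonexpansive mappings. It is natural to ask which parameters make the original iterations converge in Banach spaces.

Both (1) and (3) are cases of

$$x_{n+1}=a_nx_n+b_nTx_n+c_nu,\qquad a_n,b_n,c_n\ge0,\quad a_n+b_n+c_n=1;\tag{4}$$

see [12] for recent quantitative results on such schemes. In this paper, we show that the parameter problem for (4) is a linear problem. Assume that $\sum c_n=\infty$ and that $E$ is uniformly convex and uniformly smooth. Theorem 1 states that, over the class of spaces finitely representable in $E$, the parameters work for all nonexpansive mappings exactly when they work for all linear contractions.

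Theorem 2 turns this into a condition on exponential sums when $b_n\to1$ and $c_n$ is dominated by local averages of $1-b_n$. For instance, (1) converges in every such space for $\alpha_n=(2+\cos n^2)/(4n)$, which violates both conditions in (2). It can fail in the Euclidean plane for $\alpha_n=(2+\cos n)/(4n)$.

The usual proofs start by estimating $\|x_{n+1}-x_n\|$. We instead sample orbits of $T$ at the times when the anchor acts, and differentiate powers of $T$ at mixtures of sampled points. This produces one linear contraction that controls the effect of the anchor.

Several tools come from earlier work. Almost affinity along orbits is from Bruck's nonlinear ergodic theory [13]. Replacing a Lipschitz map by a linear one through averaging and weak limits goes back to Lindenstrauss [14]. Lemma 5 is the greedy form of Maurey's approximation argument [15]. The linear part of Theorem 2 follows the usual method for modulated ergodic theorems [16].

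## 2. Preliminaries

Let $E\neq\{0\}$ be a uniformly convex and uniformly smooth real Banach space. Then $E$ is reflexive, and its normalized duality mapping $J$ is homogeneous and uniformly continuous on bounded sets. Moreover,

$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle .\tag{5}$$

A *linear contraction* is a linear operator of norm at most one. A Banach space $Y$ is *finitely representable* in $E$ if, for every $\varepsilon>0$, each finite-dimensional subspace of $Y$ embeds linearly in $E$ with distortion at most $1+\varepsilon$. Such a space is again uniformly convex and uniformly smooth. Closed subspaces and ultrapowers of $E$ are examples [17]. In an ultrapower, $J$ acts coordinatewise, because norming functionals are unique.

**Lemma 1** (see [18]). *There is a strictly increasing function $\varphi\colon[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ such that*

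$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-t(1-t)\varphi(\|x-y\|)$$

*whenever $\|x\|,\|y\|\le1$ and $t\in[0,1]$.*

**Lemma 2** (see [13]). *Let $C\subset E$ be bounded, closed, and convex. For each $\eta>0$ there is $\delta>0$ with the following property. If $S\colon C\to C$ is nonexpansive and $z_0,\dots,z_r\in C$ satisfy $\|z_i-z_l\|-\|Sz_i-Sz_l\|\le\delta$ for all $i,l$, then $\|S(\sum t_iz_i)-\sum t_iSz_i\|\le\eta$ for all convex weights $t_i$.*

**Lemma 3** (see [4]). *Let $T$ be a nonexpansive self-mapping of a closed convex set $C\subset E$ with $\operatorname{Fix}(T)\ne\emptyset$, and let $u\in C$. As $t\downarrow0$, the solution of $z_t=tu+(1-t)Tz_t$ converges strongly to a fixed point of $T$, denoted by $Qu$.*

**Lemma 4** (see [19, 20]). *Let $L$ be a linear contraction on a reflexive space $Y$.*

*(a) $Y=\operatorname{Fix}(L)\oplus\overline{\{z-Lz:z\in Y\}}$, and the Cesàro means of the powers of $L$ converge strongly to the projection onto the first summand.*

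*(b) If $Y$ is complex, it is the closed linear span of the eigenvectors with unimodular eigenvalues and the vectors $z$ such that*

$$\varepsilon_M(z):=\sup_{\|f\|\le1}\frac1M\sum_{k=0}^{M-1}|\langle L^kz,f\rangle|\longrightarrow0 .$$

**Lemma 5.** *Let $Z$ be uniformly smooth and $\eta>0$. There is $r\in\mathbb N$ with the following property. If $s_0=0$ and $s_i=s_{i-1}+\xi_i$, where $\|\xi_i\|\le4$ and $\langle\xi_i,Js_{i-1}\rangle\le1$ for $1\le i\le r$, then $\|s_r\|\le\eta r$.*

*Proof.* By (5),

$$\|s_i\|^2\le\|s_{i-1}\|^2+2+8r\|J(s_i/r)-J(s_{i-1}/r)\|.$$

The last norm tends to zero uniformly as $r\to\infty$. Summation gives $\|s_r\|^2=o(r^2)$. □

## 3. Main Results

In this section, $a_n,b_n,c_n\ge0$, $a_n+b_n+c_n=1$, and $\sum c_n=\infty$.

**Algorithm 1.** Let $T$ be a nonexpansive self-mapping of a closed convex set $C$. Take $u,x_1\in C$ and define $\{x_n\}$ by (4).

Put $e_n=1$ if $b_n\ge a_n$, and $e_n=0$ otherwise. Put

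$$d_n=1-\max\{a_n,b_n\}=\min\{a_n,b_n\}+c_n .$$

An *interval* is a nonempty finite set of consecutive positive integers. For an interval $I$, let

$$d(I)=\sum_{n\in I}d_n,\qquad P_I(\lambda)=\sum_{n\in I}c_n\lambda^{\,e_{n+1}+\dots+e_{\max I}} .$$

A *test pair* $(L,z)$ consists of a linear contraction $L$ on a space $Y$ finitely representable in $E$ and a vector $z\in Y$. Our linear condition is:

**(L)** For every test pair, $P_I(L)(z-Lz)\to0$ as $\min I\to\infty$ through intervals with $d(I)\le1$.

In Lemmas 6–11 we use the normalization

$$0\in C\subset\{x:\|x\|\le1\},\qquad T0=0,\qquad E=\overline{\operatorname{span}}\,C .\tag{6}$$

Let $S\colon C\to C$ be nonexpansive with $S0=0$. Call $x\in C$ *$\delta$-tight for $S$* if $\|x\|-\|Sx\|\le\delta$, and put

$$\Delta_S(z,x)=\langle Sz,JSx\rangle-\langle z,Jx\rangle .$$

**Lemma 6.** *Let $\eta>0$.*

*(a) There is $\delta>0$, independent of $S$, such that $\Delta_S(z,x)\ge-\eta$ whenever $z$ and $x$ are $\delta$-tight for $S$.*

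*(b) Let $r\in\mathbb N$, and let $G\subset\operatorname{span}C$ be a finite-dimensional subspace. There is $\delta>0$, independent of $S$, with the following property. If $v_1,\dots,v_r$ are $\delta$-tight for $S$ and $\Delta_S(v_i,v_l)\le\delta$ for $i>l$, then some linear contraction $A\colon G\to E$ satisfies*

$$|\langle Az,JSv_i\rangle-\langle z,Jv_i\rangle|\le\eta\|z\|\qquad(z\in G,\ 1\le i\le r).$$

*Proof.* We first prove both assertions with $\delta=\eta=0$. This part does not use the density of $\operatorname{span}C$. Weak limits are taken along a fixed free ultrafilter on $\mathbb N$.

On the convex cone $K=\{tx:t\ge0,\ x\in C\}$, define $S'y=\text{w-}\lim_n nS(y/n)$. This mapping is nonexpansive. If $x$ is $0$-tight, strict convexity gives $S(tx)=tSx$ for $0\le t\le1$, so $S'(tx)=tSx$ for all $t\ge0$. Hence $\|Sx-sS'y\|\le\|x-sy\|$ for $s\ge0$, with equality at $s=0$. Differentiating the squares, we obtain

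$$\langle S'y,JSx\rangle\ge\langle y,Jx\rangle\qquad(y\in K).\tag{7}$$

Taking $y=z$ proves (a).

For (b), we claim that

$$S'\Big(\sum t_iv_i\Big)=\sum t_iSv_i\qquad(t_i\ge0).\tag{8}$$

Suppose that this holds for $y=\sum_{i>l}t_iv_i$. The hypothesis gives $\langle S'y,JSv_l\rangle\le\langle y,Jv_l\rangle$. By (7), the vector $w=S'(y+t_lv_l)-S'y$ satisfies $\langle w,JSv_l\rangle\ge t_l\|Sv_l\|^2$. Also $\|w\|\le t_l\|Sv_l\|$, so $w=t_lSv_l$ by strict convexity. Downward induction on $l$ proves (8).

Put $v=\sum v_i$ and $Ry=\text{w-}\lim_n\big(S'(nv+y)-S'(nv)\big)$ for $y\in K$. Then $R$ is nonexpansive. For each real $t$, compare $nv+y$ with $nv+tv_i$ for large $n$. By (8), $\|Ry-tSv_i\|\le\|y-tv_i\|$. Since $t$ may have either sign, the argument for (7) now gives

$$\langle Ry,JSv_i\rangle=\langle y,Jv_i\rangle\qquad(y\in K).\tag{9}$$

Let $H\supset G$ be spanned by finitely many points of $C$. Then $K\cap H$ has an interior point in $H$. Near this point, convolve $R$ with a smooth probability density on $H$ of small support. The result is smooth and nonexpansive, so its derivative at the point is a linear contraction $H\to E$. By (9), its restriction to $G$ is the required $A$.

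Now suppose that (a) or (b) fails for some $\eta>0$ and every $\delta=1/n$. In an ultrapower $\widehat E$, the counterexamples define a nonexpansive self-mapping of $\widehat C$ and points that satisfy the hypotheses with $\delta=0$. For (a), this contradicts the first part. For (b), the first part gives a linear contraction $\widehat A\colon G\to\widehat E$ with exact identities. Lifting it on a basis of $G$ gives operators $A_n\colon G\to E$. Along the ultrafilter, $\lim\|A_n\|\le1$ and the errors in the identities tend to zero. The operators $A_n/\max\{1,\|A_n\|\}$ give a contradiction. □

We next describe the sampling. A *Lyapunov function* is a Lipschitz function $V\colon C\to\mathbb R$ with $V\circ T\le V$. The norm is an example. A *segment* is a triple $\omega=(y,N,w)$, where $y\in C$ and $w=(w_0,\dots,w_N)$ is a probability vector. Write $y_i=T^iy$ for $i\ge0$, and $y_i=0$ for $i<0$.

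An ultrafilter $\mathcal U$ on the set of segments is *admissible* if, for every test pair $(L,z)$ and every Lyapunov function $V$,

$$\lim_{\mathcal U}\max_{0\le n\le N}\Big\|\sum_{k\le n}w_kL^{n-k}(z-Lz)\Big\|=0,\tag{10}$$

$$\lim_{\mathcal U}\big(V(y_0)-V(y_N)\big)=0.\tag{11}$$

Fix such an ultrafilter for Lemmas 7–10. For a bounded function $F$ of pairs $(\omega,k)$ with $0\le k\le N$, put

$$\mathbf MF=\lim_{\mathcal U}\sum_kw_kF(\omega,k).$$

The limit is weak if $F$ is vector-valued. This is the mean for a finitely additive probability $\mathbf P$. "Almost surely" means with probability one, and we only intersect finitely many such events. For $j\in\mathbb Z$, define

$$X_j(\omega,k)=y_{k+j},\qquad \bar x_j=\mathbf MX_j\in E,\qquad g_j=\mathbf M(JX_j)\in E^* .$$

Taking $L=0$ in (10) gives $\lim_{\mathcal U}\max_kw_k=0$. Hence, for each fixed $M$, we have $M\le k\le N-M$ almost surely.

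**Lemma 7.** *Let $F\colon C\to\mathbb R$ be bounded and uniformly continuous, and let $W$ be a Lyapunov function. Suppose that for each $\eta>0$ there is $\delta>0$ such that, for all $x\in C$ and $m\ge0$,*

$$W(x)-W(T^mx)\le\delta\ \Longrightarrow\ F(T^mx)\le F(x)+\eta .$$

*Then $\lim_{\mathcal U}\max_{0\le i\le N}|F(y_i)-F(y_0)|=0$.*

*Proof.* Put $\kappa=2\sup|F|/\delta$. Then $(F+\kappa W)(T^mx)\le(F+\kappa W)(x)+\eta$ for all $x,m$. Choose a Lipschitz function $F'$ with $|F'-F|\le\eta$, and let

$$V(x)=\sup_{m\ge0}(F'+\kappa W)(T^mx).$$

This is a Lyapunov function, and $-\eta\le V-F-\kappa W\le2\eta$. Applying (11) to $V$ and $W$ shows that the limit is at most $3\eta$. □

Let $\Lambda$ be a finite set of nonnegative integers. Call $x\in C$ *$(\Lambda,\delta,m)$-good* if it is $\delta$-tight for $T^m$ and

$$\langle\bar x_{l+m},JT^mx\rangle-\langle\bar x_l,Jx\rangle\le\delta\qquad(l\in\Lambda).$$

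The left side equals $\mathbf M\Delta_{T^m}(X_l,x)$.

**Lemma 8.** *Fix $\Lambda$, $\delta>0$, and an integer $s\ge0$. Almost surely, $X_s$ is $(\Lambda,\delta,m)$-good for all $0\le m\le N-k-s$.*

*Proof. Step 1: an isometric model for $\{\bar x_j\}$.* Let $t=(t_l)_{l\in\mathbb Z}$ be a real sequence supported in $[-M,M]$. Put $F(x)=\|\sum t_lT^{M+l}x\|$. Let $W(x)$ be the sum of the mutual distances of $0,x,Tx,\dots,T^{2M}x$. Each of these distances is a Lyapunov function.

We can write $\sum t_lT^{M+l}x=(\sum|t_l|)(p-q)$, where $p$ and $q$ are convex combinations of these points. Since $\|T^mp-T^mq\|\le\|p-q\|$, Lemma 2 shows that $F$ and $W$ satisfy the hypothesis of Lemma 7. Therefore

$$\rho(t):=\mathbf M\Big\|\sum t_lX_l\Big\|=\lim_{\mathcal U}\Big\|\sum t_ly_{M+l}\Big\| ,$$

and the seminorm $\rho$ is shift invariant.

Let $Y$ be the completion of the quotient by the kernel of $\rho$. The last formula embeds the span of any finitely many coordinate vectors isometrically in an ultrapower of $E$. Thus $Y$ is finitely representable in $E$. The shift induces a surjective isometry $U$ of $Y$. If $\xi$ denotes the coordinate vector with index $0$, then $U^j\xi\mapsto\bar x_j$ extends to a linear contraction $Y\to E$.

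By Lemma 4(a) and (10), $\lim_{\mathcal U}\sum w_kU^{N-k}\xi$ is the $U$-invariant component of $\xi$. Let $v\in E$ be its image. Applying the isometries $U^j$ and $U^{j-N}$, we get, in norm,

$$\lim_{\mathcal U}\sum_kw_k\bar x_{j+N-k}=\lim_{\mathcal U}\sum_kw_k\bar x_{j-k}=\lim_{M\to\infty}\frac1M\sum_{l=0}^{M-1}\bar x_l=v\qquad(j\in\mathbb Z).\tag{12}$$

*Step 2: monotonicity.* For fixed $l\in\mathbb Z$, $m\ge0$, and $\delta'>0$, the point $X_l$ is almost surely $\delta'$-tight for $T^m$, by (11). Also $T^mX_l=X_{l+m}$ almost surely. Take means in Lemma 6(a). For each $\eta>0$, we obtain $\delta'>0$, independent of $l$ and $m$, such that

$$\langle\bar x_{l+m},JT^mx\rangle\ge\langle\bar x_l,Jx\rangle-\eta\quad\text{if $x$ is $\delta'$-tight for $T^m$}.\tag{13}$$

Averaging over $l$ gives $\langle v,JT^mx\rangle\ge\langle v,Jx\rangle-\eta$ for such $x$. Lemma 7, with $F=-\langle v,J\,\cdot\rangle$ and $W=\|\cdot\|$, yields

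$$\lim_{\mathcal U}\langle v,Jy_N-Jy_0\rangle=0.\tag{14}$$

*Step 3: constancy.* Fix $j\in\mathbb Z$, and put $\Gamma(i)=\langle\bar x_{j+i-k},Jy_i\rangle$ for $0\le i\le N$. By (12) and (14), $\mathbf M(\Gamma(N)-\Gamma(0))=0$. By (11) and (13), for each $\eta>0$ we almost surely have

$$\Gamma(0)-\eta\le\Gamma(i)\le\Gamma(N)+\eta\qquad(0\le i\le N).$$

Consequently, $\mathbf M(\max\Gamma-\min\Gamma)=0$, so $\max\Gamma-\min\Gamma\le\delta$ almost surely. Apply this with $j=l-s$, for $l\in\Lambda$, at $i=k+s$ and $i=k+s+m$. Together with (11) for the norm, this proves the lemma. □

**Lemma 9.** *Fix $\Lambda$, $\eta>0$, and a finite-dimensional subspace $G\subset\operatorname{span}C$. There is $\delta>0$ with the following property. For every $m\ge0$ and every $(\Lambda,\delta,m)$-good point $x$, some linear contraction $A\colon G\to E$ satisfies*

$$|\langle Az,JT^mx\rangle-\langle z,Jx\rangle|\le\eta\|z\|,\qquad|\langle Az,g_{l+m}\rangle-\langle z,g_l\rangle|\le\eta\|z\|$$

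*for all $z\in G$ and $l\in\Lambda$.*

*Proof.* We choose the constants in the following order.

- Take $r$ from Lemma 5 for $Z=E^*\oplus_2E^*$ and $\eta/3$, and put $R=1+r|\Lambda|$.
- Take $\delta_1$ from Lemma 6(b) for $R$ points, $G$, and $\eta/3$.
- Take $\varepsilon>0$ with $2R\varepsilon/\delta_1<1/(16r+1)$.
- Take $0<\delta\le\min\{\varepsilon,\delta_1\}$ for which Lemma 6(a) holds with error $\varepsilon$.

None of these depends on $m$. Fix $m$ and put $S=T^m$.

If $x'$ is good and $l\in\Lambda$, then $\Delta_S(X_l,x')$ is almost surely at least $-\varepsilon$ and has mean at most $\varepsilon$. Markov's inequality gives

$$\mathbf P\big(\Delta_S(X_l,x')>\delta_1\big)\le2\varepsilon/\delta_1.\tag{15}$$

We select good points $v_1=x,v_2,\dots,v_R$ successively, using $r$ values of $X_l$ for each $l\in\Lambda$. For the current $l$, put

$$\xi=(JX_l-g_l,\ JSX_l-g_{l+m})\in Z .$$

Then $\mathbf M\xi=0$ and $\|\xi\|\le4$. Let $s$ be the sum of the values of $\xi$ already selected for this $l$. The variable $\langle\xi,Js\rangle$ has mean zero and is at least $-16r$. Hence it is at most $1$ with probability at least $1/(16r+1)$.

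By (15) and Lemma 8, this event contains an outcome at which $X_l$ is good and $\Delta_S(X_l,v_i)\le\delta_1$ for all earlier points $v_i$. We take this value of $X_l$ as the next point.

By Lemma 5, the average of $(Jv_i,JSv_i)$ over the $r$ points selected for $l$ is within $\eta/3$ of $(g_l,g_{l+m})$. The contraction given by Lemma 6(b) therefore has the required properties. □

The next lemma is the central step.

**Lemma 10.** *We have $g_j=g_0$ for all $j\ge0$.*

*Proof.* The point $0$ is always good. Apply Lemma 9 with $x=0$ and $m=1$. Take a pointwise weak cluster point of the resulting operators as $G$ and $\Lambda$ increase and $\eta\downarrow0$. It extends to a linear contraction $L\colon E\to E$ such that

$$L^*g_{l+1}=g_l\qquad(l\ge0).$$

Put $f_l=g_l-g_{l+1}$. Since $L^*f_{l+1}=f_l$, the norms $\|f_l\|$ increase to a finite limit $\beta$. Suppose that $\beta>0$, and fix $\varepsilon>0$.

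By uniform convexity, there is $\gamma\in(0,\varepsilon]$ such that $\|z_1-z_2\|\le\varepsilon$ whenever $\|z_i\|\le1$, $\|f\|\le\beta$, and $\langle z_i,f\rangle\ge\beta-\gamma$ for $i=1,2$. Choose $j\ge0$ and $z\in\operatorname{span}C$ with $\|z\|\le1$ and $\langle z,f_j\rangle\ge\beta-\gamma/2$. Take $\delta$ from Lemma 9 for $\Lambda=\{j,j+1\}$, $G=\mathbb Rz$, and $\eta=\gamma/4$.

Let $x$ be $(\Lambda,\delta,m)$-good, with associated contraction $A$. Then $\langle Az,f_{j+m}\rangle\ge\beta-\gamma$. Also $\langle L^mz,f_{j+m}\rangle=\langle z,f_j\rangle\ge\beta-\gamma$. Thus $\|Az-L^mz\|\le\varepsilon$, and

$$|\langle L^mz,JT^mx\rangle-\langle z,Jx\rangle|\le2\varepsilon.\tag{16}$$

By Lemma 8, (16) almost surely applies to $x=X_s$ and $m=N-k-s$, for both $s=j$ and $s=j+1$. In each case $T^mx=y_N$. Subtracting and taking means, we obtain

$$\beta-\varepsilon\le\mathbf M\langle z,JX_j-JX_{j+1}\rangle\le4\varepsilon+\lim_{\mathcal U}\Big\|\sum_{k\le N-j-1}w_kL^{N-j-1-k}(Lz-z)\Big\| .$$

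The last limit is zero by (10). Since $\varepsilon$ is arbitrary, this contradicts $\beta>0$. Hence every $f_l$ vanishes. □

We now return to Algorithm 1.

**Lemma 11.** *Assume (6), (L), and $Qu=0$. Put $h_n=\langle u,Jx_{n+1}\rangle$. Then $c_n\to0$, and the following hold for every $\eta>0$.*

*(a) $\langle u,Jx\rangle\le\eta$ for all $x\in C$ with $\|x-Tx\|$ sufficiently small.*

*(b) $\sum_{n\in I}c_nh_n<\eta$ for all intervals with $d(I)\le2$ and $\min I$ sufficiently large.*

*Proof.* Condition (L), with $L=0$ and $I=\{n\}$, gives $c_n\to0$.

The points of Lemma 3 satisfy $z_t-Tz_t=\frac t{1-t}(u-z_t)$. By (5),

$$\|x-z_t\|^2\ge\|Tx-Tz_t\|^2\ge\|Tx-z_t\|^2+\frac{2t}{1-t}\langle u-z_t,J(Tx-z_t)\rangle .$$

Since $z_t\to0$, for every $\varepsilon>0$ there is a bounded Lipschitz function $\Phi=\frac{1-t}{2t}\|\cdot-z_t\|^2$ such that

$$\langle u,JTx\rangle\le\varepsilon+\Phi(x)-\Phi(Tx)\qquad(x\in C).\tag{17}$$

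This proves (a). For any admissible ultrafilter, (17) also gives $\sum_{j=1}^M\langle u,g_j\rangle\le M\varepsilon+\sup\Phi$. By Lemma 10,

$$\langle u,g_0\rangle\le0.\tag{18}$$

Suppose that (b) fails. Then there are intervals $I$, arbitrarily far out, with $d(I)\le2$ and $\sum_Ic_nh_n\ge\eta$. We construct an admissible ultrafilter that violates (18).

Fix finitely many test pairs, a Lyapunov function $V$ with Lipschitz constant $\ell$, and $\sigma\in(0,1)$. We will use

$$\|x_{n+1}-T^{e_n}x_n\|\le2d_n.\tag{19}$$

Remove from $I$ the indices at which the running sum of $d_n$ reaches or passes a new positive multiple of $\sigma$. At most $2/\sigma$ indices are removed. The rest form at most $3/\sigma$ intervals $B$, each with $d(B)\le\sigma$. Call $B$ *heavy* if $\sum_Bc_nh_n\ge\eta\sigma/12$.

If $I$ is far enough out, the removed indices contribute at most $\eta/4$ to $\sum_Ic_nh_n$. So do the intervals that are not heavy. Each $B$ contributes at most $\sigma$, so at least $\eta/(2\sigma)$ intervals are heavy.

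By (19), the numbers $V(x_n)-V(x_{n+1})+2\ell d_n$ are nonnegative. Their sum over $I$ is at most $6\ell$. Hence some heavy interval $B=\{p,\dots,q\}$ satisfies

$$V(x_p)-V(x_{q+1})\le12\ell\sigma/\eta .$$

Put $s=\sum_Bc_n\in[\eta\sigma/12,\sigma]$ and $\kappa(n)=e_p+\dots+e_n$. Define a segment by

$$y=x_p,\qquad N=\kappa(q),\qquad w_k=\frac1s\sum_{n\in B,\ \kappa(n)=k}c_n .$$

By (19), $\|x_{n+1}-y_{\kappa(n)}\|\le2\sigma$ for $n\in B$. For small $\sigma$, it follows that

$$V(y_0)-V(y_N)\le(2+12/\eta)\ell\sigma,\qquad\sum_kw_k\langle u,Jy_k\rangle\ge\eta/24.\tag{20}$$

Each sum in (10) is zero or equals $s^{-1}P_{B'}(L)(z-Lz)$ for an initial interval $B'$ of $B$. With $\sigma$ fixed, (L) makes these sums arbitrarily small for the chosen test pairs once $I$ is far enough out.

Finite sums of Lyapunov functions are Lyapunov functions. Thus any finite list of the quantities in (10) and (11) can be made arbitrarily small by one segment that satisfies the second inequality in (20). By the finite intersection property, there is an admissible ultrafilter with $\langle u,g_0\rangle\ge\eta/24$. This contradicts (18). □

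**Theorem 1.** *Let $E\ne\{0\}$ be a uniformly convex and uniformly smooth real Banach space. Let $a_n,b_n,c_n\ge0$ satisfy $a_n+b_n+c_n=1$ and $\sum c_n=\infty$. The following are equivalent.*

*(i) For every $Y$ finitely representable in $E$, every closed convex $C\subset Y$, every nonexpansive $T\colon C\to C$ with a fixed point, and all $u,x_1\in C$, Algorithm 1 converges strongly to $Qu$.*

*(ii) For every $Y$ finitely representable in $E$, every linear contraction $T$ on $Y$, and all $u,x_1\in Y$, Algorithm 1 converges strongly to a fixed point of $T$.*

*(iii) Condition (L) holds.*

*Proof.* Clearly (i) implies (ii).

Assume (ii), and let $(L,z)$ be a test pair. Run the algorithm with $T=L$, $u=z-Lz$, and $x_1=0$. All iterates have the form $y-Ly$, so their limit is $0$ by Lemma 4(a). We have $\|x_{n+1}-L^{e_n}x_n-c_nu\|\le2d_n\|x_n\|$. Iterating over an interval with $d(I)\le1$ gives

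$$\|P_I(L)(z-Lz)\|\le4\sup_{n\ge\min I}\|x_n\|\longrightarrow0.\tag{21}$$

This proves (iii).

Assume (iii). Translate and rescale so that $Qu=0$ and $\|u\|,\|x_1\|\le1$. Intersect $C$ with the closed unit ball and pass to its closed linear span. This changes neither $\{x_n\}$ nor $\{z_t\}$, and it preserves (L). Apart from the trivial case $C=\{0\}$, we may therefore assume (6).

Put $r_n=\|x_n-Tx_n\|$, and consider $n$ so large that $c_n\le1/2$. The point $x_n'=(a_nx_n+b_nTx_n)/(1-c_n)$ satisfies $\|x_n'-Tx_n'\|\le r_n$ and $\|x_{n+1}-x_n'\|\le2c_n$. Hence

$$r_{n+1}\le r_n+4c_n.\tag{22}$$

By (5) and Lemma 1,

$$\|x_{n+1}\|^2\le(1-c_n)^2\|x_n\|^2-a_nb_n\varphi(r_n)+2c_nh_n .$$

Here $\|x_n\|\ge r_n/2$ and $a_nb_n\ge\min\{a_n,b_n\}/4$. With $\psi(r)=\min\{\varphi(r)/4,\ r^2/8\}$, we obtain

$$\|x_{n+1}\|^2\le(1-c_n)\|x_n\|^2-d_n\psi(r_n)+2c_nh_n.\tag{23}$$

Fix $\eta\in(0,1)$. By Lemma 11(a), choose $\theta\in(0,\eta)$ such that $\|x-Tx\|\le17\theta$ implies $\langle u,Jx\rangle\le\eta$. Partition $\mathbb N$ into successive shortest intervals $I_q$ with $d(I_q)\ge\theta$. Then $d(I_q)\le2$. Put

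$$s_q=\sum_{I_q}c_n,\qquad D_q=\sum_{I_q}d_n\psi(r_n),\qquad\varepsilon_q=2\Big(\sum_{I_q}c_nh_n-\eta s_q\Big)^+ .$$

By Lemma 11, $\varepsilon_q\to0$, and $s_q\le2\theta$ for large $q$.

We claim that $\varepsilon_{q+1}\le D_q$ for large $q$. If $r_n>\theta$ throughout $I_q$, then $D_q\ge\theta\psi(\theta)$, and the claim follows. Otherwise, (22) gives $r_{n+1}\le17\theta$ for all $n\in I_{q+1}$, so $\varepsilon_{q+1}=0$.

Let $B_q=\|x_{\min I_q}\|^2$ and $A_q=B_q+\varepsilon_q$. For large $q$, (23) gives

$$B_{q+1}-4\eta\le\|x_n\|^2\le B_q+4\eta\qquad(n\in I_q).$$

Summing (23) over $I_q$, we get

$$B_{q+1}\le B_q-s_q(B_{q+1}-6\eta)-D_q+\varepsilon_q .$$

For large $q$ we have $\varepsilon_{q+1}\le\min\{D_q,\eta\}$, and hence

$$(1+s_q)(A_{q+1}-7\eta)\le A_q-7\eta .$$

Since $\sum s_q=\infty$, it follows that $\limsup A_q\le7\eta$. Thus $\limsup\|x_n\|^2\le11\eta$. Letting $\eta\downarrow0$ proves (i). □

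**Remark 1.** Every separable space finitely representable in $L^p[0,1]$, $1<p<\infty$, embeds isometrically in it [17]. Separable spaces suffice in (ii). Hence parameters with $\sum c_n=\infty$ work for all nonexpansive mappings with a fixed point on closed convex subsets of $L^p[0,1]$ exactly when they work for all linear contractions on its closed subspaces.

Theorem 1 converts estimates for linear operators into nonlinear convergence theorems. Here is an instance in the spaces used in [11].

**Corollary 1.** *Let $E$ be 2-uniformly convex and 2-uniformly smooth, and let the weights be as in Theorem 1. Suppose that*

$$\log(2+|I|)\max_{|\lambda|=1}|(1-\lambda)P_I(\lambda)|\longrightarrow0$$

*as $\min I\to\infty$ through intervals with $d(I)\le1$. Then assertion (i) of Theorem 1 holds.*

*Proof.* A space finitely representable in $E$ has type 2 and cotype 2, so it is isomorphic to a Hilbert space [21]. A test operator $L$ is therefore similar to a power bounded operator on a Hilbert space. Peller's inequality [22] gives a constant $K_L$ such that $\|P(L)\|\le K_L\log(2+\deg P)\max_{|\lambda|=1}|P(\lambda)|$ for every polynomial $P$. This implies (L). □

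## 4. Application

In this section, we consider

$$x_{n+1}=\alpha_n\mu_nu+\alpha_n(1-\mu_n)x_n+(1-\alpha_n)Tx_n.\tag{24}$$

This is (1) when $\mu_n=1$, and it is (3) when $u=0\in C$. We use two conditions.

**(D)** There is $K>0$ such that, for infinitely many $M\in\mathbb N$,

$$\alpha_n\mu_n\le\frac KM\sum_{j=0}^{M-1}\alpha_{n-j}\quad\text{for all sufficiently large }n.$$

**(R)** For each $\lambda\in\mathbb C$ with $|\lambda|=1$ and $\lambda\ne1$,

$$\sum_{n\in I}\alpha_n\mu_n\lambda^n\longrightarrow0$$

as $\min I\to\infty$ through intervals with $\sum_{n\in I}\alpha_n\le1$.

Condition (D) holds for every $\{\mu_n\}\subset[0,1]$ if $\{\alpha_n\}$ lies between two positive multiples of a nonincreasing sequence.

**Theorem 2.** *Let $E$ be uniformly convex and uniformly smooth. Let $\alpha_n,\mu_n\in[0,1]$, $\alpha_n\to0$, and $\sum\alpha_n\mu_n=\infty$.*

*(a) If (D) and (R) hold, then (24) converges strongly to $Qu$ for every closed convex $C\subset E$, every nonexpansive $T\colon C\to C$ with a fixed point, and all $u,x_1\in C$.*

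*(b) If $E$ contains an isometric Euclidean plane, then the conclusion of (a) implies (R), even when it is assumed only for $u=0$.*

*Proof.* Here $c_n=\alpha_n\mu_n$. For large $n$, we have $e_n=1$ and $d_n=\alpha_n$. Thus $P_I(\lambda)=\sum_Ic_n\lambda^{\max I-n}$ when $\min I$ is large.

(a) We verify (L). Complexify the test space with the norm $\|x+iy\|=\max_t\|x\cos t-y\sin t\|$. Then $L$ remains a contraction, and $\|P_I(L)\|\le1$. It suffices to treat the two kinds of vectors in Lemma 4(b). For eigenvectors, the conclusion follows from (R).

Suppose that $\varepsilon_M(z)\to0$, and let $\|f\|\le1$. Put $t_n=|\langle L^{\max I-n}z,f\rangle|$ for $n\in I$, and $t_n=0$ otherwise. Any $M$ consecutive terms $t_n$ have sum at most $M\varepsilon_M(z)$. For $M$ as in (D) and $\min I$ large,

$$\sum_{n\in I}c_nt_n\le\frac KM\sum_{n\in I}\sum_{j=0}^{M-1}\alpha_{n-j}t_n\le K\varepsilon_M(z)\sum_{n=\min I-M+1}^{\max I}\alpha_n\le2K\varepsilon_M(z).$$

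This bound is uniform in $f$. Letting $M\to\infty$ gives $P_I(L)z\to0$. Hence (L) holds, and Theorem 1 applies.

(b) Identify the plane with $\mathbb C$, and let $L$ be multiplication by $\lambda$. Estimate (21) uses convergence for this operator only. It gives $(1-\lambda)P_I(\lambda)\to0$, which is (R) after conjugation. A translation moves the anchor to $0$. □

The hypothesis in (b) holds, for example, in $L^p[0,1]$ and in every nonzero complex Banach space regarded as a real space.

**Corollary 2.** *Let $E$ be uniformly convex and uniformly smooth. Let $\alpha_n,\mu_n\in[0,1]$, $0<\inf n\alpha_n\le\sup n\alpha_n<\infty$, and $\sum\mu_n/n=\infty$. Then the conclusion of Theorem 2(a) holds if*

$$\frac1n\sum_{k=1}^nk\alpha_k\mu_k\lambda^k\longrightarrow0\qquad(|\lambda|=1,\ \lambda\ne1).\tag{25}$$

*If $E$ contains an isometric Euclidean plane, then (25) is also necessary.*

*Proof.* Condition (D) holds. The ratio $\max I/\min I$ is bounded over intervals with $\sum_I\alpha_n\le1$. Summation by parts therefore shows that (25) implies (R).

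Conversely, $[n,2n]$ splits into a bounded number of such intervals. So (R) and summation by parts give $\sum_{k=n}^{n'}k\alpha_k\mu_k\lambda^k=o(n)$, uniformly for $n\le n'\le2n$. Summing over dyadic intervals gives (25). Theorem 2 completes the proof. □

## 5. Examples

**Example 1.** Let $\theta_n=2+\cos n^2$. Since $1/(2\pi)$ is irrational, Weyl's equidistribution theorem gives $n^{-1}\sum_{k\le n}\theta_k\lambda^k\to0$ for $|\lambda|=1$, $\lambda\ne1$. By Corollary 2, the following algorithms converge in every uniformly convex and uniformly smooth space:

- iteration (1) with $\alpha_n=\theta_n/(4n)$;
- iteration (3), when $0\in C$, with $\alpha_n=1/(2n)$ and $\mu_n=\theta_n/4$.

Weyl's theorem also shows that $(\theta_{n+1}-\theta_n)^2$ has Cesàro limit $1$. Hence the first choice violates both conditions in (2), and $\{\mu_n\}$ in the second is not slowly varying.

Now take $\theta_n=2+\cos n$ instead. Then (25) fails at $\lambda=e^{\pm i}$, and both algorithms can fail for a plane rotation through one radian. The second choice still has $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\inf\mu_n>0$. These are the conditions imposed on the nonconvex combination in [11], so they do not suffice without an averaging step.

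**Example 2.** Let $E=\mathbb R^2$ with the maximum norm. In (1), take $\alpha_{3j}=1/j$, and $\alpha_n=0$ when $3\nmid n$. For a linear contraction $L$,

$$x_{3j+1}=\frac1j\sum_{i=0}^{j-1}L^{3i}u ,$$

which converges to a fixed point of $L^3$. The square has no linear symmetry of order three, so $L$ has no eigenvalue $e^{\pm2\pi i/3}$. Hence $\operatorname{Fix}(L^3)=\operatorname{Fix}(L)$, and the whole sequence converges. Every nonzero space finitely representable in $E$ is isometric to $E$ or $\mathbb R$, so assertion (ii) of Theorem 1 holds.

However, $T(s,t)=(1-\max\{s,t\},\,s)$ is nonexpansive on $[0,1]^2$ and fixes $(1/2,1/2)$. With $u=x_1=(0,0)$, iteration (1) cycles through $(0,0)$, $(1,0)$, $(0,1)$. Thus the implication from (ii) to (i) can fail without the geometric hypotheses, even in dimension two.

## 6. Conclusion

For the spaces finitely representable in a uniformly convex and uniformly smooth Banach space, we showed that linear contractions determine which weights with $\sum c_n=\infty$ make (4) converge for all nonexpansive mappings with a fixed point. For the Halpern and nonconvex combination algorithms with $\alpha_n\to0$ and condition (D), this gives the explicit criterion (R), which is exact when the space contains a Euclidean plane. We have not decided whether (D) can be removed from Theorem 2(a). By Theorem 1, this is now a question about linear operators only.
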